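\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcomm{\placeholder}{}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{The Dichotomy Problem for Restriction Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

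\begin{document}
\maketitle

\begin{abstract}
We study which functions operate on $A(E)$, the algebra of Fourier transforms restricted to a set $E$. Katznelson's dichotomy conjecture asserts that either $E$ is a set of interpolation (a Sidon or Helson set), or only analytic functions operate. We show that the answer depends on the group. The conjecture is true for sets of integers, and more generally in every discrete abelian group. It is false on the circle, which contains a compact non-Helson set on which every $C^3$ function operates. One can view $A(E)$ as a class of norm-bounded one-hidden-layer networks of unlimited width, and the dichotomy then resembles the contrast between analytic and non-smooth activations that Vardi, Shamir and Srebro found for such networks.
\end{abstract}

\section{Introduction}

Let $E$ be a closed subset of a locally compact abelian group, and let $A(E)$ be the algebra of restrictions of Fourier transforms to $E$. A function $\sigma$ on $\R$ \emph{operates} on $A(E)$ if $\sigma\circ f\in A(E)$ for every real $f\in A(E)$. Two behaviors are classical. If $E$ is so thin that every continuous function on it (vanishing at infinity) belongs to $A(E)$, then continuity of $\sigma$ is essentially all that is needed. Such sets are called Sidon sets in discrete groups, and Helson sets in general. If $E$ is a whole infinite group, then $\sigma$ must be analytic \citep{K58,HKKR59}. The \emph{dichotomy conjecture}, which goes back to Katznelson's work around 1960, states that there is nothing in between (see \citealp{Kah70,GM79}). It has two standard forms, for sets of integers and for compact subsets of the circle. To our knowledge, both have remained open.

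Our motivation is a result in learning theory. \citet{VSS22} asked when a bound on the spectral norm of $W$ controls the networks $\mathbf{x}\mapsto\mathbf{u}^\top\sigma(W\mathbf{x})$ independently of their width. They found that this is decided by the regularity of $\sigma$. A power series can be unrolled into products of neurons, and these inherit the norm bound. In contrast, a kink applied entrywise to \emph{random} weights of small norm produces something of large norm, which lets the class shatter large sets.

The algebra $A(E)$ is also a class of one-hidden-layer networks. Its neurons are characters, its norm is the $\ell_1$ norm of the output weights, and its width is unlimited. A set is Sidon exactly when the unit ball shatters it with a fixed margin. The conjecture therefore says that on a domain which is not shattered, only analytic activations preserve the norm bound. We settle both forms of the conjecture:
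\begin{itemize}
\item In \secref{sec:discrete} we prove it for every discrete abelian group. We apply nonlinearities to networks with random weights, and show that the norm grows exponentially on every non-Sidon set.
\item In \secref{sec:circle} we refute it on the circle. We build a non-Helson set on which every bounded, moderately regular function of $q$ neurons has norm $\Ocal(q)$. Unrolling into products of neurons then shows that all $C^3$ functions operate.
\end{itemize}
Open questions are collected in \secref{sec:conclusions}, and the proofs are in Appendix~\ref{app:proofs}.

\subsection*{Related Work}

\textbf{Known cases of the dichotomy.} Analyticity is known to be necessary on sets with enough additive structure, such as those containing arbitrarily long progressions or large sumsets \citep{V67,Kah70,GM79}. The conjecture was verified for certain random sets by \citet{KM66} and \citet{KK08}. The closest result to ours is due to \citet{B86}, who used Slepian's lemma to prove the dichotomy for tensor algebras restricted to subsets of a discrete product $I\times J$. This corresponds to subsets of $\{e_i+e'_j\}$ in a free abelian group. Our theorem assumes nothing about $E$.

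\textbf{Intermediate algebras.} Homogeneous Banach algebras strictly between $A(\T)$ and $C(\T)$, on which non-analytic functions operate, were found by \citet{Z78} and \citet{P79}. These are not restriction algebras. In the other direction, if the square root operates on $A(E)$ then $E$ is a Helson set \citep{K60}.

\textbf{Borrowed techniques.} Besides textbook facts, the discrete case uses two published theorems: the arithmetic characterization of Sidon sets \citep{P83} and the Friedgut--Kalai--Naor theorem \citep{FKN02}. We use the latter much as \citet{Kal02} does for Arrow's theorem, and we pass from small-ball estimates to covering numbers as in Pisier's work. Raising a correlation to a high power and grouping the terms by their sum is in the spirit of the Kikuchi method \citep{WEM19,GKM22}. On the circle, multiplying densities by functions of rapidly increasing frequencies is a standard way to build thin sets (see \citealp{Kor73}). Our device for hiding information is modeled on the hard distribution for set disjointness \citep{Raz92}, and our product formula for $e^{if}$ is the Poisson estimator of the Monte Carlo literature \citep{BPRF06}.

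\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $[k]=\{1,\ldots,k\}$, $\T=\R/\Z$, and $\Sph$ for the unit circle in $\C$. Groups are abelian and written additively. A uniform element of a compact group is one drawn from Haar measure. If $\Gamma$ is a discrete group and $G$ is its compact dual, then $\gamma(x)\in\Sph$ is the pairing of $\gamma\in\Gamma$ with $x\in G$. For $X=(x_1,\ldots,x_s)$ we let $\gamma(X)=(\gamma(x_1),\ldots,\gamma(x_s))$. A vector $\bm\in\Z^s$ is \emph{primitive} if its entries have greatest common divisor $1$. In that case $\bm\cdot X=\sum_jm_jx_j$ is uniform whenever $X$ is.

\textbf{Norms.} For $E\subseteq\Gamma$, the norm $\norm{f}_{A(E)}$ is the infimum of $\norm{g}_{L^1(G)}$ over all $g$ with $\hat g=f$ on $E$. On a finite set $F$, it is the infimum of $\sum_j|c_j|$ over all representations $f(\gamma)=\sum_jc_j\gamma(x_j)$. For compact $E\subseteq\T$, it is the infimum of $\sum_z|c_z|$ over all representations $f(t)=\sum_{z\in\Z}c_ze^{2\pi izt}$ valid on $E$. These norms are submultiplicative.

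\textbf{Sidon and Helson Sets.} A set $E\subseteq\Gamma$ is \emph{Sidon} if there is a $C$ such that $\norm{f}_{A(F)}\le C\norm{f}_\infty$ for all finite $F\subseteq E$ and all $f$. Adding finitely many points does not affect this property. A compact $E\subseteq\T$ is \emph{Helson} if $A(E)=C(E)$, in which case the two norms are equivalent. See \citet{R62} for background.

\textbf{Growth of Exponentials.} For $E\subseteq\Gamma$, let
\[
N_E(r)~=~\sup\left\{\norm{e^{if}}_{A(F)}~:~F\subseteq E\text{ finite},~f:F\to\R,~\norm{f}_{A(F)}\le r\right\}.
\]
This function is non-decreasing and satisfies $N_E(r+r')\le N_E(r)N_E(r')$. Expanding the exponential gives $N_E(r)\le e^r$. If $E$ is Sidon, then $N_E$ is bounded.

\section{Analyticity is Necessary in Discrete Groups}\label{sec:discrete}

Our first theorem says that $N_E$ is either bounded or exponential.

\begin{theorem}\label{thm:growth}
Let $E$ be a subset of a discrete abelian group which is not a Sidon set. Then there is a $c>0$ such that $N_E(r)\ge e^{cr}$ for all integers $r\ge1$.
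\end{theorem}

The classical argument of \citet{HKKR59} turns this into the conjectured dichotomy. Functions in $A(E)$ vanish at infinity, so only the behavior of $\sigma$ near $0$ can matter.

\begin{theorem}\label{thm:dichotomy}
Let $E$ be a subset of a discrete abelian group which is not a Sidon set. Then $\sigma:\R\to\C$ operates on $A(E)$ if and only if $\sigma(t)=\sum_{j\ge1}a_jt^j$ in some neighborhood of $0$.
\end{theorem}

The proof of \thmref{thm:growth} can be outlined as follows. We color $E$ with three colors, using a nonlinear function of a few random characters, and put an independent random character on each color class. If $N_E$ grows subexponentially, then a product of $r$ such functions has correlation $e^{-o(r)}$ with a single character. We take the $k$-th power of this correlation, over a finite subset of $E$ with few $k$-fold sums. This produces many $k$-tuples in $E$ which are \emph{aligned}: a large share of the ways of splitting one tuple into three parts can be matched by a splitting of another, with the same three sums. We then show that aligned tuples agree term by term, up to differences of very low complexity. On a configuration with this much structure, the correlation can be bounded directly. It is exponentially small in $r$, which is a contradiction.

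\section{Smoothness Suffices on a Non-Helson Subset of the Circle}\label{sec:circle}

For compact sets the conjecture fails, and it fails already at a finite order of smoothness.

\begin{theorem}\label{thm:circle}
There is a compact set $E\subset\T$ which is not a Helson set, and a constant $C$, such that
\[
\norm{e^{if}}_{A(E)}~\le~C\left(1+\norm{f}_{A(E)}^2\right)\qquad\text{for all real }f\in A(E)~.
\]
Consequently, every $C^3$ function $\sigma:\R\to\C$ operates on $A(E)$.
\end{theorem}

The set is built in stages. Each stage takes a bounded function $g$ of $q$ characters, introduces $\Ocal(q)$ new characters of very high frequency, and keeps only the points where they add up to approximately $g$. This makes $g$ cheap. The danger is that after infinitely many stages, every continuous function becomes cheap. To prevent this, we arrange the new characters in blocks. One random block carries the value of $g$, and the others consist of noise that sums to zero. A function that reads $d$ linear combinations of the new phases finds the special block with probability $\Ocal(d/q)$, but loses on the order of $d$ dimensions to the noise. We tune the parameters so that the loss pays for the gain. Hence a measure which is hard to detect with few characters stays hard to detect.

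\begin{remark}[Consistency with \thmref{thm:growth}]
On a finite subset of $\T$, the norm does not change when $\T$ is given the discrete topology. So by \thmref{thm:growth}, the set in \thmref{thm:circle} is a Sidon set of the discrete circle. Its failure to be a Helson set cannot be seen on finite samples.
\end{remark}

\section{Conclusions and Open Questions}\label{sec:conclusions}

The dichotomy between interpolation and analyticity holds in all discrete abelian groups, and fails on the circle. Several quantitative questions remain. Our proof of \thmref{thm:growth} is by contradiction, and gives no value for $c$. Can $c$ be taken independent of $E$? For a finite set, how large must the Sidon constant be to force exponential growth up to a given $r$?

We have not optimized the exponent in \thmref{thm:circle}. What is the slowest possible growth on a non-Helson set, and in particular, can the ReLU function operate on one? It would also be interesting to know whether every non-discrete group contains a counterexample.

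\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of \thmref{thm:growth}}

Suppose that the theorem fails for a non-Sidon set $E$. By submultiplicativity and Fekete's lemma,
\begin{equation}\label{eq:subexp}
\log N_E(r)=o(r)~.
\end{equation}
We assume this throughout the subsection. We also replace $E$ by $E\times\{1\}\subseteq\Gamma\times\Z$, which changes no norm on a finite subset. After this, $0\notin E$. Moreover, for $\gamma,\gamma'\in E$ and uniform $x$, the variable $\gamma(x)$ is uniform on $\Sph$ and independent of $(\gamma'-\gamma)(x)$.

A \emph{relation} on a tuple $(\gamma_i)$ is an identity $\sum_im_i\gamma_i=0$. The tuple is \emph{quasi-independent} if it has no nontrivial relation with coefficients in $\{0,\pm1\}$. In any tuple, deleting the support of such a relation of maximal support leaves a quasi-independent tuple. For quasi-independent $\gamma_1,\ldots,\gamma_n$, uniform $x$ and $|u_i|\le1$, we have Rudin's inequality
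\begin{equation}\label{eq:rudin}
\Pr\left(\Big|\sum_iu_i\gamma_i(x)\Big|>\lambda\right)\le4e^{-\lambda^2/4n}~.
\end{equation}
Indeed, $\E\exp(t\,\re\sum_iu_i\gamma_i(x))\le\E\prod_i(\cosh t+\re(u_i\gamma_i(x))\sinh t)=\cosh^nt$. Let $d(\Lambda)$ be the largest size of a quasi-independent subset of $\Lambda$. We use the following two results.

\begin{fact}[\citealp{P83}]\label{fact:pisier}
A set $E\subseteq\Gamma\setminus\{0\}$ is Sidon if and only if $|\Lambda|/d(\Lambda)$ is bounded over its finite nonempty subsets $\Lambda$.
\end{fact}

\begin{fact}[\citealp{FKN02}; see \citealp{JOW15} for biased measures]\label{fact:fkn}
Equip $\{0,1\}^k$ with the product measure of bias $1/3$. For every $\eta>0$ there is an $\eta'>0$, independent of $k$, such that every $\{0,1\}$-valued function within $L^2$ distance $\eta'$ of an affine function is within distance $\eta$ of a $\{0,1\}$-valued function of at most one coordinate.
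\end{fact}

\subsubsection{Random networks}

We begin with the coloring rule. One should think of $\phi_a(\gamma(X))$ as the probability that $\gamma$ gets color $a$.

\begin{lemma}\label{lem:colors}
For every $\epsilon\in(0,1)$ there are an integer $s$ and smooth functions $\phi_0,\phi_1,\phi_2\ge0$ on $\Sph^s$, summing to $1$, such that the following hold for uniform $X\in G^s$ and distinct $\gamma,\gamma'\in E$:
\begin{enumerate}
\item[(a)] $\E\sum_a\phi_a(\gamma(X))^2\ge e^{-\epsilon}$.
\item[(b)] $\E\sum_a\phi_a(\gamma(X))\phi_a(\gamma'(X))\le2/3$.
\item[(c)] Each $\phi_a$ is bounded above by a trigonometric polynomial $P_a$ with constant term in $[0,e^\epsilon/3]$, all of whose other frequencies are primitive.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega=e^{2\pi i/3}$, and let $h_*$ equal $1,\omega,\omega^2$ on three equal half-open arcs partitioning $\Sph$. Let $M_m$ denote averaging over rotations by $m$-th roots of unity. The numbers of vertices of a regular $m$-gon in the three arcs differ by at most $1$, so $|M_mh_*|\le1/m$. Let $h_0$ be the convolution of $h_*$ with a smooth probability density. Then $\int h_0=0$ and $|M_mh_0|\le1/m$. Choose $s$ with $\sum_{m\ge2}m^{-s}<\epsilon/2$, and set
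\[
h(\theta)=\prod_{j=1}^sh_0(\theta_j)~,\qquad\phi_a=\tfrac13\left(1+2\re(\omega^{-a}h)\right).
\]
The convex hull of $\{1,\omega,\omega^2\}$ is closed under multiplication, so $\phi_a\ge0$. Also,
\[
\sum_a\phi_a(\theta)\phi_a(\theta')=\tfrac13\left(1+2\re\,h(\theta)\overline{h(\theta')}\right).
\]
If the smoothing density is narrow enough then $\int|h|^2$ is close to $1$, which gives (a). The variable $(\gamma'-\gamma)(x)$ is uniform either on $\Sph$ or on the $m$-th roots of unity for some $m\ge2$. Hence $|\E h_0(\gamma(x))\overline{h_0(\gamma'(x))}|\le1/2$, which gives (b).

By M\"obius inversion, the part of the Fourier series of $h$ with primitive frequencies equals $\sum_{m\ge1}\text{M\"ob}(m)\prod_jM_mh_0(\theta_j)$. Its uniform distance from $h$ is less than $\epsilon/2$, and the same holds for some finite truncation $h'$ of it. For (c), take $P_a=\frac13(1+\epsilon+2\re(\omega^{-a}h'))$.
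\end{proof}

Given $\epsilon$, draw $X\in G^s$ and $y_0,y_1,y_2\in G$ uniformly and independently, and define
\begin{equation}\label{eq:psi}
g(\gamma)=\sum_{a=0}^2\phi_a(\gamma(X))\,\gamma(y_a)~,\qquad\Psi=g_1g_2\cdots g_r~,
\end{equation}
where $g_1,\ldots,g_r$ are independent copies of $g$.

\begin{lemma}\label{lem:corr}
For every $\epsilon\in(0,1)$ there is an $r\ge1$ such that every finitely supported probability measure $\mu$ on $E$ satisfies
\[
\E\sup_{z\in G}\Big|\sum_\gamma\mu(\gamma)\Psi(\gamma)\gamma(z)\Big|~\ge~e^{-3\epsilon r}~.
\]
\end{lemma}
\begin{proof}
For $|\xi|<1$, the mean value property gives
\[
\xi=\int_\Sph\frac{\zeta+\xi}{1+\zeta\bar\xi}\,d\zeta=\int_\Sph\zeta\,e^{2i\arg(1+\bar\zeta\xi)}\,d\zeta~,
\]
with $d\zeta$ the uniform measure. Apply this to $\xi=e^{-\epsilon}\sum_a\phi_a(\theta)u_a$, a smooth function of $(\theta,u)\in\Sph^{s+3}$. The Fourier coefficients of $2\arg(1+\bar\zeta\xi)$ have $\ell_1$ norm at most some $R=R(\epsilon)$, uniformly in $\zeta$. So on any finite $F\subseteq E$, the function $e^{-\epsilon}g$ is an average of functions $\zeta e^{if}$ with $f$ real and $\norm{f}_{A(F)}\le R$. By \eqref{eq:subexp}, for $r$ large we get $\norm{\bar\Psi}_{A(F)}\le e^{\epsilon r}N_E(Rr)\le e^{2\epsilon r}$. Therefore
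\[
\sum_\gamma\mu(\gamma)|\Psi(\gamma)|^2\le e^{2\epsilon r}\sup_z\Big|\sum_\gamma\mu(\gamma)\Psi(\gamma)\gamma(z)\Big|~.
\]
By \lemref{lem:colors}(a), the left side has expectation at least $e^{-\epsilon r}$.
\end{proof}

\subsubsection{Finding aligned tuples}

Let $k\Lambda$ denote the set of sums of $k$ elements of $\Lambda$, with repetitions allowed.

\begin{lemma}\label{lem:sums}
If $d(\Lambda)\le q$ and $1\le k\le\min\{q,|\Lambda|\}$, then $|k\Lambda|\le(54e)^q(|\Lambda|/k)^{3k/4}$.
\end{lemma}
\begin{proof}
Give the elements of $\Lambda$ real weights that are linearly independent over $\mathbb{Q}$. Call a multiset \emph{minimal} if it has the least total weight among multisets with the same size and sum. Sub-multisets of minimal multisets are minimal. Let $m_j$ be the number of minimal sets of $j$ distinct elements. Counting minimal multisets by their support gives $|k\Lambda|\le\sum_{j=1}^k\binom{k-1}{j-1}m_j\le2^k\max_jm_j$.

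Fix $j\le k$ with $m_j>0$, and let $L=\lceil2q/j\rceil$ and $p=\lceil j/4\rceil$. Concatenate $L$ independent blocks, each a uniformly random minimal $j$-set in random order. The resulting tuple has length $Lj\in[2q,3q]$. It always has a $\{0,\pm1\}$ relation with support at least $Lj/2$, since otherwise it would contain more than $q$ quasi-independent elements. In some block, this relation has $p$ nonzero coefficients of the same sign.

Now fix such a coefficient vector, and $p$ such positions. If the relation holds, the other entries determine the sum of these $p$ entries, and hence by minimality determine them up to order. So the relation holds with probability at most $|\Lambda|^{j-p}p!/(j!\,m_j)$. There are at most $3^{3q}$ coefficient vectors, and $j-p\le3k/4$, so
\[
m_j\le27^q\frac{|\Lambda|^{j-p}}{(j-p)!}\le27^qe^k\left(\frac{|\Lambda|}{k}\right)^{3k/4}.\qedhere
\]
\end{proof}

For $T=(\gamma_1,\ldots,\gamma_k)$ and $S\subseteq[k]$, write $T(S)=\sum_{i\in S}\gamma_i$. A \emph{partition} will mean one of the $3^k$ ordered partitions $(S_0,S_1,S_2)$ of $[k]$.

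\begin{definition}
A $k$-tuple $T$ is \emph{$\alpha$-free} if each of its relations with coefficients in $\{0,\pm1,\pm2\}$ has fewer than $\alpha k$ coefficients equal to $\pm1$. Given $k$-tuples $T,T'$, a partition $(S_a)$ is \emph{matched} by a partition $(S'_a)$ if $T(S_a)=T'(S'_a)$ for $a=0,1,2$. We say that $T'$ is \emph{$\alpha$-aligned} with $T$ if at least $e^{-\alpha k}3^k$ partitions $(S_a)$ are matched.
\end{definition}

\begin{lemma}\label{lem:aligned}
For every integer $Q\ge1$ and $\alpha\in(0,1)$, there are arbitrarily large $k$ and $\alpha$-free tuples $T,T_1,\ldots,T_Q\in E^k$, such that each $T_l$ is $\alpha$-aligned with $T$ and has at least $k/10$ entries that do not occur in $T_1,\ldots,T_{l-1}$.
\end{lemma}
\begin{proof}
Let $\epsilon=\alpha/20$. Take $s,P_a,r$ from Lemmas~\ref{lem:colors} and~\ref{lem:corr}, and put $\delta=e^{-3\epsilon r}$. Choose an integer $D\ge2$ and a number $B$ such that each $P_a$ has frequencies in $[-D,D]^s$ and non-constant coefficients of $\ell_1$ norm at most $B/3$. Choose $\alpha'\in(0,\alpha]$ with $\sum_{t<\alpha'k}\binom ktB^t\le e^{\epsilon k}$ for all $k$. Below we choose a small $\kappa>0$, and then a large integer $K$.

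\textbf{The measure.} By Fact~\ref{fact:pisier}, there is an inclusion-minimal finite nonempty $\Lambda_0\subseteq E$ with $|\Lambda_0|\ge Kd(\Lambda_0)$. Let $q=d(\Lambda_0)$ and $n=\lceil q/2\rceil$. By minimality $|\Lambda_0|=Kq$, and every subset of size at least $Kq/2$ contains a quasi-independent set of size $n$. So there is a disjoint union $\Lambda\subseteq\Lambda_0$ of such sets with $|\Lambda|\ge Kq/2$. Each element of $\Lambda_0$ is a $\{0,\pm1\}$ combination of a maximal quasi-independent subset, so $Kq\le3^q$, and $q\to\infty$ with $K$.

Let $\mu$ be uniform on $\Lambda$ and $\hat\mu(x)=\sum_\gamma\mu(\gamma)\gamma(x)$. By \eqref{eq:rudin} and the triangle inequality, $\norm{\hat\mu}_p\le C\sqrt{p/n}$ for all $p\ge1$, with $C$ universal. Put $k=\lfloor\kappa n\rfloor$. For $K$ large we have $q\le4k/\kappa$ and $k/|\Lambda|\le2/K$.

\textbf{Good tuples.} Call $T=(\gamma_i)\in\Lambda^k$ \emph{good} if there is no identity $\sum_i\gamma_i\bm_i=0$ in $\Gamma^s$ with integer vectors $\bm_i\in[-D,D]^s$, at least $\alpha'k$ of which are primitive. Good tuples are $\alpha$-free. For $T\sim\mu^k$, a fixed identity of this kind holds with probability $\E_X\prod_i\hat\mu(\bm_i\cdot X)$. By H\"older's inequality, this is at most $\norm{\hat\mu}_p^p$ with $p=\lceil\alpha'k\rceil$. Hence, for $\kappa$ small enough,
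\begin{equation}\label{eq:bad}
\Pr(T\text{ is not good})\le(2D+1)^{sk}(C\sqrt\kappa)^{\alpha'k}\le\delta^{2k}~.
\end{equation}
Let $T$ be good and $\ba\in\{0,1,2\}^k$. When we expand $\prod_iP_{a_i}(\gamma_i(X))$, every term with at least $\alpha'k$ non-constant factors has mean zero. Thus
\begin{equation}\label{eq:flat}
\E\prod_i\phi_{a_i}(\gamma_i(X))\le3^{-k}e^{\epsilon k}\sum_{t<\alpha'k}\binom ktB^t\le3^{-k}e^{2\epsilon k}~.
\end{equation}
Write $g_T=\prod_ig(\gamma_i)$ and $\Psi_T=\prod_i\Psi(\gamma_i)$, and identify color vectors with partitions. Integrating over $y_0,y_1,y_2$ gives
\[
\E\,g_T\overline{g_{T'}}=\sum_{\ba\text{ matched by }\ba'}\E\prod_i\phi_{a_i}(\gamma_i(X))\prod_i\phi_{a'_i}(\gamma'_i(X))~\in~[0,1]~.
\]
The second product sums to $1$ over all $\ba'$. So if $T$ is good and $T'$ is not $\alpha$-aligned with it, \eqref{eq:flat} gives
\begin{equation}\label{eq:orth}
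0\le\E\,\Psi_T\overline{\Psi_{T'}}\le e^{-(\alpha-2\epsilon)rk}=\delta^{6k}~.
\end{equation}

\textbf{Grouping by the sum.} Given a good $T$, try to pick good tuples $T_1,\ldots,T_Q$ greedily as in the lemma. Suppose that this fails for every good $T$. Then for each good $T$ there is a set of at most $Qk$ elements, which contains more than $0.9k$ entries of every good $T'$ that is $\alpha$-aligned with $T$. These $T'$ have total $\mu^k$-measure at most $\theta=2^k(Qk/|\Lambda|)^{0.9k}$. By \lemref{lem:sums}, for $K$ large,
\[
|k\Lambda|\,\theta\le\left((54e)^{4/\kappa}\cdot2Q\cdot(2/K)^{0.15}\right)^k\le\delta^{4k}~.
\]
For $\lambda\in k\Lambda$, let $Z_\lambda=\sum\mu^k(T)\Psi_T$, where the sum is over good $T$ with $T([k])=\lambda$. Let $p_\lambda$ be the measure of these tuples. By \eqref{eq:orth}, $\E|Z_\lambda|^2\le p_\lambda^2\delta^{6k}+p_\lambda\theta$. On the other hand, $\prod_i\gamma_i(z)$ depends on $T$ only through its sum. So by \eqref{eq:bad}, for every $z$,
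\[
\Big|\sum_\gamma\mu(\gamma)\Psi(\gamma)\gamma(z)\Big|^k\le\delta^{2k}+\sum_\lambda|Z_\lambda|~.
\]
Take the supremum over $z$ and then the expectation. By \lemref{lem:corr} and the Jensen and Cauchy--Schwarz inequalities,
\[
\delta^k\le\delta^{2k}+\delta^{3k}+\sqrt{|k\Lambda|\,\theta}\le3\delta^{2k}~.
\]
This is false for large $k$. So the greedy choice succeeds for every large $K$.
\end{proof}

\subsubsection{The structure of aligned tuples}

From now on we work along a sequence with $k\to\infty$ and $\alpha\to0$. A set or a number is \emph{small} if its size is at most $e^{o(k)}$.

\begin{lemma}\label{lem:rigid}
Let $T=(\gamma_i)$ and $T'=(\gamma'_i)$ be $\alpha$-free, with $T'$ $\alpha$-aligned with $T$. Then $T'$ can be reordered so that the differences $w_i=\gamma'_i-\gamma_i$ have the following property. For every fixed $\eta>0$, the set $\{(w_i(z))_{i\in[k]}:z\in G\}\subseteq\C^k$ has a small net of radius $\eta\sqrt k$.
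\end{lemma}
\begin{proof}
If $T(S)=T(\tilde S)$, then $|S\triangle\tilde S|<\alpha k$. So each element of $\Gamma$ equals $T(S)$ for only a small number of sets $S$, and the same holds for $T'$. Let $\nu$ be the $1/3$-biased measure on subsets of $[k]$.

\textbf{Almost every partition is nearly matched.} Call a set \emph{balanced} if its size is within $\beta k$ of $k/3$, where $\beta\to0$. At most $6e^{-2\beta^2k}3^k$ partitions have an unbalanced part, and each of them matches a small number of partitions. So if $\beta\to0$ slowly enough, an $e^{-o(k)}$ fraction of all partitions are matched by partitions with balanced parts, and a $\nu$-random set is balanced with probability $1-o(1)$. By McDiarmid's inequality, all but an $o(1)$ fraction of partitions are within Hamming distance $d=o(k)$ of one of these matched partitions.

Let $\Rcal$ be the small set of signed sums of at most $d$ entries of $T$. Call $S'$ a \emph{partner} of $S$ if $S'$ is balanced and $T(S)-T'(S')\in\Rcal$. We have shown that for a uniform partition $(S_a)$, with probability $1-o(1)$ there is a partition $(S'_a)$ in which each $S'_a$ is a partner of $S_a$.

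\textbf{Partners are nearly unique.} Let $S',S''$ be partners of the same set, and let $\Delta=S'\triangle S''$. Then $T'(S')-T'(S'')\in\Rcal-\Rcal$. If another pair, with symmetric difference $\tilde\Delta$, gives the same element of $\Rcal-\Rcal$, then subtracting gives a relation on $T'$ whose $\pm1$ coefficients lie exactly on $\Delta\triangle\tilde\Delta$. So $|\Delta\triangle\tilde\Delta|<\alpha k$, and $\Delta$ belongs to a fixed small family.

Suppose that $|\Delta|\ge\beta'k$, where $\beta'\ge12\beta$. Since $S'$ and $S''$ are balanced, $|S'\cap\Delta|\ge|\Delta|/2-\beta k\ge\frac5{12}|\Delta|$. By Hoeffding's inequality and a union bound over $\Delta$, the possible sets $S'$ have $\nu$-measure at most $e^{o(k)-\beta'k/72}$. Each is a partner of a small number of sets, and all balanced sets have the same $\nu$-measure up to a factor $e^{o(k)}$. So if $\beta'\to0$ slowly enough, then with probability $1-o(1)$ over $S\sim\nu$, any two partners of $S$ differ in fewer than $\beta'k$ positions.

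\textbf{Partners are given by a permutation.} Let $\psi(S)$ be any partner of $S$, or the empty set if there is none. Let $f_j(S)$ be the indicator of $j\in\psi(S)$. The parts of a uniform partition each have law $\nu$. So by the last two steps, the numbers
\[
\epsilon_j=\E\left(f_j(S_0)+f_j(S_1)+f_j(S_2)-1\right)^2
\]
have average $o(1)$ over $j\in[k]$. The events $i\in S_a$ and $i\in S_{a'}$ have correlation $-1/2$ when $a\ne a'$. Writing $f_j^{=t}$ for the degree $t$ part of $f_j$ in $L^2(\nu)$, we get
\[
\epsilon_j=(3\E f_j-1)^2+\sum_{t\ge1}\left(3+6(-1/2)^t\right)\norm{f_j^{=t}}^2\ge(3\E f_j-1)^2+2\sum_{t\ge2}\norm{f_j^{=t}}^2~.
\]
By Fact~\ref{fact:fkn}, all but $o(k)$ of the $f_j$ are within $o(1)$ of a Boolean function of one coordinate $\tau(j)$. As $\E f_j=1/3+o(1)$, this function is the indicator of $\tau(j)\in S$. Define $\tau$ arbitrarily for the other $j$. With probability $1-o(1)$, the sets $\psi(S)$ and $\tau^{-1}(S)$ differ in $o(k)$ positions, and then
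\[
T(S)-T'(\tau^{-1}(S))=\sum_{i\in S}\Big(\gamma_i-\sum_{j:\tau(j)=i}\gamma'_j\Big)
\]
lies in a fixed small set. In particular, this random variable has an atom of mass $e^{-o(k)}$. Suppose $u$ indices lie outside the image of $\tau$. Conditioning on the rest of $S$ shows that every atom has mass at most $e^{o(k)}(2/3)^u$. Hence $u=o(k)$, and changing $o(k)$ values turns $\tau$ into a permutation. This alters the displayed variable by an element of a fixed small set. After reordering $T'$, the sum $\sum_{i\in S}w_i$ thus has an atom of mass $e^{-o(k)}$.

\textbf{The net.} Since $|\frac23+\frac13\zeta|^2=1-\frac29|1-\zeta|^2$ for $\zeta\in\Sph$, Fourier inversion gives
\[
e^{-o(k)}\le\E_z\prod_i\left|\tfrac23+\tfrac13w_i(z)\right|\le\E_z\exp\Big(-\tfrac19\sum_i|1-w_i(z)|^2\Big)~.
\]
Consider the translation invariant pseudometric $(\sum_i|w_i(z)-w_i(z')|^2)^{1/2}$ on $G$. Its balls of radius $\eta\sqrt k/2$ have measure at least $e^{-o(k)}-e^{-\eta^2k/36}=e^{-o(k)}$. So a maximal $\eta\sqrt k$-separated set is small.
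\end{proof}

\subsubsection{The contradiction}

Take $\epsilon=1/100$, with the corresponding $r$ and $\Psi$ from \lemref{lem:corr}. These are now fixed, and are unrelated to the parameters used inside the proof of \lemref{lem:aligned}. Since $e^{-6\epsilon}>2/3$, we can fix $Q$ with
\begin{equation}\label{eq:Q}
1/Q+(2/3)^r<e^{-6\epsilon r}~.
\end{equation}
Apply \lemref{lem:aligned} with $20Q$ in place of $Q$, along a sequence with $\alpha\to0$ and $k\to\infty$. Reorder each $T_l$ as in \lemref{lem:rigid}, and write $T=(\gamma_i)_i$, $T_l=(\gamma_{i,l})_i$ and $w_{i,l}=\gamma_{i,l}-\gamma_i$.

An $\alpha$-free tuple has a quasi-independent subtuple of length at least $(1-\alpha)k$, and in particular that many distinct entries. So for small $\alpha$, the $\gamma_{i,l}$ include at least $0.09k\cdot20Q$ distinct elements. It follows that for at least $0.04k$ indices $i$, at least $Q$ of the elements $\gamma_{i,l}$ are distinct. By the pigeonhole principle, there are $J\subseteq[20Q]$ with $|J|=Q$, and $I\subseteq[k]$ with $|I|\ge0.04\cdot2^{-20Q}k$, such that $(\gamma_{i,l})_{l\in J}$ are distinct for each $i\in I$.

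Let $\mu$ be the law of $\gamma_{i,l}$ for uniform $(i,l)\in I\times J$. Apply \lemref{lem:corr} and then Cauchy--Schwarz over $i$, which removes the factor $\gamma_i(z)$. We get
\begin{equation}\label{eq:final}
e^{-6\epsilon r}\le\E\sup_z\frac1{|I|}\sum_{i\in I}\Big|\frac1Q\sum_{l\in J}\Psi(\gamma_{i,l})w_{i,l}(z)\Big|^2\le\frac1Q+\max_{l\ne l'}\E\sup_z|V_{l,l'}(z)|~,
\end{equation}
where $l,l'\in J$ and $V_{l,l'}(z)=\frac1{|I|}\sum_{i\in I}\Psi(\gamma_{i,l})\overline{\Psi(\gamma_{i,l'})}\,w_{i,l}(z)\overline{w_{i,l'}(z)}$.

Let $X_j$ and $y_{j,a}$ be the random weights of $g_j$ in \eqref{eq:psi}. Then $\Psi(\gamma)=\sum_{\ba\in\{0,1,2\}^r}\phi_\ba(\gamma)\gamma(y_\ba)$, where $\phi_\ba(\gamma)=\prod_j\phi_{a_j}(\gamma(X_j))$ and $y_\ba=\sum_jy_{j,a_j}$. Therefore
\[
V_{l,l'}(z)=\sum_{\ba,\ba'}\frac1{|I|}\sum_{i\in I}\phi_\ba(\gamma_{i,l})\phi_{\ba'}(\gamma_{i,l'})\;\gamma_i(y_\ba-y_{\ba'})\;w_{i,l}(z+y_\ba)\overline{w_{i,l'}(z+y_{\ba'})}~.
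\]
By \lemref{lem:colors}(b), the terms with $\ba=\ba'$ contribute at most $(2/3)^r$ to $\E\sup_z|V_{l,l'}(z)|$.

If $\ba\ne\ba'$, then $y=y_\ba-y_{\ba'}$ is uniform and independent of the $X_j$. Given the $X_j$, the corresponding term is at most
\[
\sup_{z,z'}\frac1{|I|}\Big|\sum_{i\in I}u_i\gamma_i(y)w_{i,l}(z)\overline{w_{i,l'}(z')}\Big|
\]
for fixed $u_i\in[0,1]$. Dropping $o(k)$ indices makes the $\gamma_i$ quasi-independent. Restricting $z,z'$ to the nets of \lemref{lem:rigid} costs at most $2\eta k/|I|$. By \eqref{eq:rudin} and a union bound, the maximum over these small nets has expectation $o(1)$. Since $\eta$ is arbitrary, each of these fewer than $9^r$ terms contributes $o(1)$.

Thus \eqref{eq:final} gives $e^{-6\epsilon r}\le1/Q+(2/3)^r+o(1)$, contradicting \eqref{eq:Q}. \qed

\subsection{Proof of \thmref{thm:dichotomy}}

Suppose first that $\sigma$ has the stated expansion. A real $f\in A(E)$ differs on a finite set from a real $f'$ of arbitrarily small norm. Then $\sum_ja_j(f')^j$ converges in $A(E)$, and differs from $\sigma\circ f$ on a finite set. So $\sigma$ operates.

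Conversely, suppose that $\sigma$ operates. We claim that there are a finite set $F_0$ and $\eta,M>0$ such that, for every finite $F\subseteq E\setminus F_0$ and real $f$ on $F$,
\begin{equation}\label{eq:bounded}
\norm{f}_{A(F)}\le\eta\quad\Longrightarrow\quad\norm{\sigma\circ f}_{A(F)}\le M~.
\end{equation}
For every finite $F$, there is a finitely supported function on $\Gamma$ of norm at most $2$ which equals $1$ on $F$ \citep[Theorem 2.6.8]{R62}. Multiplying by it, taking real parts and subtracting the values on $F_0$, we see that a real $f$ on $F$ has a finitely supported real extension to $\Gamma$ which vanishes on $F_0$ and has norm at most $3(1+|F_0|)\norm{f}_{A(F)}$. So if the claim fails, we can inductively find finite sets $F_j\subseteq E$ and finitely supported real $f_j$ with $\norm{f_j}_{A(\Gamma)}\le2^{-j}$, with $\norm{\sigma\circ f_j}_{A(F_j)}\ge j$, and with $f_j=0$ on $F_i$ for all $i\ne j$. At step $j$, we take $F_0$ to be the union of the earlier sets and supports. Then $\sigma\circ\sum_jf_j\notin A(E)$, a contradiction.

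The set $E'=E\setminus F_0$ is not Sidon. It follows that $\sigma$ is continuous on $(-\eta,\eta)$. Indeed, suppose $t_n\to t$ and $|\sigma(t_n)-\sigma(t)|\ge c>0$. Applying \eqref{eq:bounded} to $t$ and to $t+(t_n-t)1_S$ for large $n$ gives $\norm{1_S}_{A(F)}\le2M/c$ for all finite $S\subseteq F\subseteq E'$, which would make $E'$ Sidon.

Let $\chi(t)=\sigma(\frac\eta3\sin t)$. If $f$ is real and $\norm{f}_{A(F)}\le1$, then $\norm{\sin(f+t)}_{A(F)}\le e$, so $\norm{\chi(f+t)}_{A(F)}\le M$ for all real $t$. Since
\[
\hat\chi(m)e^{imf}=\frac1{2\pi}\int_0^{2\pi}\chi(f+t)e^{-imt}dt~,
\]
we get $|\hat\chi(m)|\le M/N_{E'}(|m|)\le Me^{-c|m|}$ by \thmref{thm:growth}. So $\chi$ is real analytic, and hence so is $\sigma$ near $0$. Finally $\sigma(0)=0$, because $E$ is infinite and the constant $\sigma(0)$ lies in $A(E)$. \qed

\subsection{Proof of \thmref{thm:circle}}

We equip $\T^q$ with the maximum metric. The next definition measures how much a function reads from its input.

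\begin{definition}
A \emph{test} of size $q\ge1$ on a torus $\T^m$ is a function $F\circ\pi$, where $H$ is a closed subgroup of $\T^q$, the function $F:\T^q\to[-1,1]$ is $H$-invariant and $2^q$-Lipschitz, and $\pi:\T^m\to\T^q/H$ is a continuous homomorphism. Its \emph{cost} is $2q-\dim H$, which is at least $q$. A test on $\T$ is \emph{plain} if $H=\{0\}$, that is, if it has the form $F(z_1t,\ldots,z_qt)$ with $z_i\in\Z$. For a real measure or density $w$ on $\T^m$, let
\[
\norm{w}_*=\sup_{\text{tests }\varphi}\frac{\left|\int\varphi\,w\right|}{\mathrm{cost}(\varphi)}~.
\]
\end{definition}

The function $\frac1\pi\cos2\pi(zt+c)$ is a test of cost $2$. So on $\T$ we have
\begin{equation}\label{eq:fourier}
\sup_z|\hat w(z)|\le2\pi\norm{w}_*~.
\end{equation}
Throughout, $\eta=10^{-3}$. The main lemma writes a plain test approximately as a short sum of new characters, without increasing $\norm{\cdot}_*$.

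\begin{lemma}\label{lem:hide}
Let $g$ be a plain test of size $q\ge40$. There is a continuous function $p(t,\theta)$ on $\T\times\T^{96q}$, which is a probability density in $\theta$ for each $t$, such that:
\begin{enumerate}
\item[(a)] If $p(t,\theta)>0$, then $|g(t)-\frac12\sum_{i=1}^{96q}\cos2\pi\theta_i|\le\eta$.
\item[(b)] $\norm{w(t)p(t,\theta)}_*\le\norm{w}_*$ for every real $w\in C(\T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split the coordinates of $\theta$ into $L=24q$ blocks of four. Independently and uniformly, choose a special block $l^*\in[L]$, and for every block one of the three ways to split it into two pairs. In each block other than $l^*$, set each pair to $(u,u+\frac12)$, with a fresh uniform $u\in\T$. In block $l^*$, set all four coordinates to $\frac1{2\pi}\arccos(g(t)/2)$. At this point $\frac12\sum_i\cos2\pi\theta_i=g(t)$. Finally, add to every coordinate independent noise with the triangular density on $[-\eta',\eta']$, where $\eta'=\eta/(4\pi L)$. The resulting density $p$ is continuous and satisfies (a).

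For (b), let $F\circ\pi$ be a test on $\T\times\T^{4L}$ with size $q'$, subgroup $H$ and cost $c$. Write $\pi(t,\theta)=\pi_0(t)+\sum_l\pi_l(\theta^{(l)})$, where $\theta^{(l)}$ is block $l$. The pairing of block $l$ defines a two-dimensional subtorus of $\T^4$, on which paired coordinates are equal. Let $U_l$ be its image under $\pi_l$, and let $U=\sum_lU_l$ and $U^{-l}=\sum_{l'\ne l}U_{l'}$. These are subtori of $\T^q/H$.

Condition on $l^*$ and the pairings, whose law does not depend on $t$. The non-special blocks add to $\pi$ a random element whose law is independent of $t$ and invariant under $U^{-l^*}$. Averaging $F$ over this element gives a $2^{q'}$-Lipschitz function $F'$, invariant under the preimage $H'$ of $U^{-l^*}$. Note that $\dim H'=\dim H+\dim U^{-l^*}$. We now average over the special block, and distinguish two cases.
\begin{itemize}
\item If $\pi_{l^*}(\T^4)\subseteq U^{-l^*}$, the result is $F'(\pi_0(t))$. This is a test on $\T$ of cost $c-\dim U^{-l^*}$.
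\item Otherwise, the result is a function of $\pi_0(t)$ and of the $q$ arguments $z_it$ of $g$. Shifting the four coordinates of the special block by $\Delta$ changes their density by at most $8|\Delta|/\eta'$ in $L^1$. So this function has Lipschitz constant at most $2^{q'}+2^q\cdot8/\eta'\le2^{q'+2q}$, using $q\ge40$. After adding $q$ unused coordinates, it is a test on $\T$ of size $q'+2q$ with subgroup $H'\times\{0\}$. Its cost is $c-\dim U^{-l^*}+4q$.
\end{itemize}
So it suffices to show that the expected cost is at most $c$. Let $D=\E\dim U$. Each difference $\dim U-\dim U^{-l}$ is at most the dimension that $U_l$ adds to $U_1+\cdots+U_{l-1}$. Hence
\begin{equation}\label{eq:dim}
\sum_{l=1}^L\left(\dim U-\dim U^{-l}\right)\le\dim U~.
\end{equation}
In particular, $\E\dim U^{-l^*}\ge(1-1/L)D\ge D/2$. Next, the vectors $e_i+e_j$ with $i\ne j$ span $\R^4$, so the three possible values of $U_l$ generate $\pi_l(\T^4)$. Since $U_l$ is independent of $U^{-l}$, the second case has probability
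\[
\frac1L\sum_l\Pr\left(\pi_l(\T^4)\not\subseteq U^{-l}\right)\le\frac3L\sum_l\Pr\left(U_l\not\subseteq U^{-l}\right)\le\frac{3D}L~,
\]
again by \eqref{eq:dim}. The expected cost is thus at most $c-D/2+12qD/L=c$.
\end{proof}

The next lemma brings us back from the torus to the circle.

\begin{lemma}\label{lem:sub}
Let $w\in C(\T^{1+m})$ be real, and let $w_n(t)=w(t,nt,n^2t,\ldots,n^mt)$. Then $\int w_n\to\int w$ and $\limsup_n\norm{w_n}_*\le\norm{w}_*$.
\end{lemma}
\begin{proof}
The first claim holds for trigonometric polynomials, and hence in general. For the second, we may assume that the limit superior is positive, and take tests $F_n\circ\pi_n$ with subgroups $H_n$ which approach it along a subsequence. Their costs are bounded, since $|w_n|\le\norm{w}_\infty$. Passing to a further subsequence, we may assume that the size $q$ and $\dim H_n$ are constant, and that $F_n\to F$ uniformly. Consider the closed subgroups
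\[
\Gcal_n=\{(t,nt,\ldots,n^mt,\zeta):t\in\T,~\zeta+H_n=\pi_n(t)\}\subseteq\T^{1+m}\times\T^q~.
\]
Then $\int(F_n\circ\pi_n)w_n$ is the average of $w\otimes F_n$ over $\Gcal_n$. We may also assume that the indicators of the annihilators $\Gcal_n^\perp$ converge pointwise. The limit is the indicator of $\Gcal^\perp$ for some closed subgroup $\Gcal$, and the Haar measures of $\Gcal_n$ converge weakly to that of $\Gcal$. As $\Gcal^\perp$ is finitely generated, $\Gcal_n\subseteq\Gcal$ for large $n$.

By the first claim, $\Gcal$ projects onto $\T^{1+m}$. Let $H=\{\zeta:(0,\zeta)\in\Gcal\}$. Then $\Gcal$ defines a homomorphism $\pi:\T^{1+m}\to\T^q/H$, which is continuous because its graph is closed. The integrals above converge to $\int(\bar F\circ\pi)w$, where $\bar F$ is the average of $F$ over translations by $H$. Since $H_n\subseteq H$ for large $n$, the test $\bar F\circ\pi$ costs no more than $F_n\circ\pi_n$.
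\end{proof}

We also need witnesses for the failure of the Helson property.

\begin{lemma}\label{lem:witness}
Let $v\in C(\T)$ be real and $b^{(N)}(t)=\cos(N\cos2\pi t)$. As $N\to\infty$, we have $\norm{b^{(N)}v}_*\to0$ and $\int(b^{(N)})^2v\to\frac12\int v$.
\end{lemma}
\begin{proof}
By van der Corput's lemma, the Fourier coefficients of $b^{(N)}$ are uniformly $\Ocal(N^{-1/3})$. Approximating $v$ by trigonometric polynomials, we see that those of $b^{(N)}v$ tend to $0$ uniformly. The second claim follows, as $(b^{(N)})^2=(1+b^{(2N)})/2$. For the first, it suffices to consider tests of bounded cost. Replacing $F$ by a Fej\'er mean, which is still $H$-invariant, approximates such a test by a trigonometric polynomial in $t$. The $\ell_1$ norm of its coefficients is bounded in terms of the cost and the accuracy alone, and the claim follows.
\end{proof}

\textbf{The set.} Choose a sequence of plain tests $g_j$ of sizes $q_j\ge40$, such that for every $q\ge40$, those of size $q$ are uniformly dense among all plain tests of size $q$. Starting from $v_0=1$, we construct continuous $v_j\ge0$ and smooth $b_j:\T\to[-1,1]$ such that
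\begin{equation}\label{eq:invariant}
0.9<\int v_j<1.1~,\qquad\int b_i^2v_j>0.4~,\qquad\norm{b_iv_j}_*<1/i\qquad(1\le i\le j)~.
\end{equation}
Given $v_{j-1}$, use \lemref{lem:witness} to choose $b_j$ with $\int b_j^2v_{j-1}>0.4$ and $\norm{b_jv_{j-1}}_*<1/j$. Let $p_j$ be given by \lemref{lem:hide} for $g_j$, and set
\[
v_j(t)=v_{j-1}(t)\,p_j(t,n_jt,n_j^2t,\ldots,n_j^{96q_j}t)~.
\]
By Lemmas~\ref{lem:hide}(b) and~\ref{lem:sub}, the finitely many strict inequalities in \eqref{eq:invariant} hold if $n_j$ is large enough. Define
\[
P_j(t)=\frac12\sum_{i=1}^{96q_j}\cos2\pi n_j^it~,\qquad E=\bigcap_{j\ge1}\{t:|g_j(t)-P_j(t)|\le\eta\}~.
\]

\textbf{$E$ is not a Helson set.} Let $\mu$ be a weak limit point of the measures $v_j(t)dt$. By \lemref{lem:hide}(a), it is supported on $E$. For every $i$ we have $\int b_i^2d\mu\ge0.4$ and $\norm{b_i\mu}_*\le1/i$. So by \eqref{eq:fourier},
\[
0.4\le\int b_i\cdot b_i\,d\mu\le\frac{2\pi}i\norm{b_i}_{A(E)}~.
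\]
Thus $\norm{b_i}_{A(E)}\to\infty$, although $|b_i|\le1$.

\textbf{Plain tests have small norm.} Let $g$ be a plain test of size $q\ge40$. Pick $g_j$ of size $q$ with $\norm{g-g_j}_\infty\le\eta$. On $E$ we have $g=P_j+2\eta g'$, where $g'$ is $(g-P_j)/(2\eta)$ truncated to $[-1,1]$. The function $g'$ is a plain test of size $97q$, since $500(2^q+96\pi q)\le2^{97q}$. Also $\norm{P_j}_{A(E)}\le48q$. Iterating, we get
\begin{equation}\label{eq:cheap}
\norm{g}_{A(E)}\le48q\sum_{i\ge0}(194\eta)^i\le60q~.
\end{equation}

\textbf{Unrolling the exponential.} Let $f\in A(E)$ be real, and let $r=1+\norm{f}_{A(E)}$. On $E$ we can write $f=r\,\E\xi$, where $\xi$ is a random function which takes countably many values, each equal to $0$ or of the form $\cos2\pi(zt+c)$. Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, and let $n$ be an independent Poisson variable with mean $r^2$. Then
\[
e^{if}=\E\prod_{j=1}^n\left(1+\frac{i\xi_j}r\right).
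\]
The product has modulus at most $M_n=(1+r^{-2})^{n/2}$. After division by $M_n$, its real and imaginary parts are $2\pi n$-Lipschitz functions of the $n$ phases, and so are plain tests of size $n+40$. By \eqref{eq:cheap} and Cauchy--Schwarz, and since $\E M_n^2=e$,
\[
\norm{e^{if}}_{A(E)}\le120\,\E[(n+40)M_n]\le120\sqrt{e\,\E(n+40)^2}=\Ocal(r^2)~.
\]

Finally, let $\sigma$ be $C^3$. On the range of $f$ it agrees with a periodic $C^3$ function $\sum_mc_me^{im\lambda t}$. By Parseval's identity and Cauchy--Schwarz, $\sum_m(1+m^2)|c_m|<\infty$. Hence $\sigma\circ f=\sum_mc_me^{im\lambda f}$ converges in $A(E)$. \qed

\end{document}
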